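# Which Kernels Make Transductive Inference in Submodular MRFs Tractable?

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines when MAP inference in a binary submodular MRF stays tractable once a kernel classifier is optimized together with the labels. For the hinge and logistic losses, and for all continuous translation-invariant kernels with integrable polynomial decay, we prove a dichotomy. The joint problem is solvable in polynomial time if the kernel is the Green function of a symmetric Lévy process on the line, and it is APX-hard otherwise. Approximation has a different threshold. Unless P = NP, a kernel of Sobolev order $\sigma$ admits a constant factor exactly when $\sigma<3/2$, and in feature dimension three or more no kernel in the class does. For $\exp(-|x|^a)$ on $\mathbb R^d$, the two thresholds are $d+a\le2$ and $d+a<3$. With the linear kernel, a single scalar weight already makes the problem NP-hard.

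## 1. Introduction

Binary segmentation is commonly posed as MAP inference in a Markov random field (MRF),

$$\min_{y\in\{\pm1\}^n}E(y),\qquad E(y)=\sum_{C\in\mathcal C}E_C(y_C).\tag{1}$$

The usual smoothness priors are *submodular*: $E(y\vee y')+E(y\wedge y')\le E(y)+E(y')$, where $\vee,\wedge$ denote pointwise maximum and minimum. Problem (1) is then solvable in polynomial time [2, 3].

Laude et al. [1] add unary energies that depend on a kernel classifier and optimize over labels and classifier jointly. Their discrete-continuous ADMM converges to a critical point. That guarantee does not bound the objective value, because for convex losses every feasible labeling, paired with its trained classifier, is critical in their sense.

For a fixed classifier their problem is submodular, and for fixed labels it is convex. We ask *for which kernels the combination of these two easy problems is still easy*.

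### 1.1. Contributions

Let $x_1,\dots,x_n\in\mathbb Q^d$ be features and let $\mathcal H$ be the reproducing kernel Hilbert space of the kernel. Let $\phi(t)$ be $(1-t)_+$ or $\log(1+e^{-t})$. We study the two-label case of the model optimized in [1, Eq. (5)]:

$$\mathrm{OPT}=\min_{y\in\{\pm1\}^n,\ f\in\mathcal H}\ \sum_{i=1}^n\phi(y_if(x_i))+\nu\|f\|_{\mathcal H}^2+E(y).\tag{2}$$

Our results hold for both losses and every fixed rational $\nu>0$.

- We classify the decaying translation-invariant kernels for which (2) is solvable in polynomial time. They exist only for $d=1$ (Prop. 1).
- We give a constant-factor algorithm for kernels of Sobolev order below $3/2$. Such kernels exist for $d\le2$ (Prop. 2).
- We exclude constant factors from order $3/2$ on, and for every kernel in the class when $d\ge3$. For the Gaussian kernel we exclude a factor $n^c$, even when $d=1$ (Prop. 3).
- We prove NP-hardness for the linear kernel with scalar features (Prop. 4).

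### 1.2. Related work

Complexity classifications are available for purely discrete energies [4, 5]. Joint segmentation and histogram fitting is NP-hard when the number of bins may grow [6]. For transductive kernel SVMs, exact methods rely on branching, as in the branch-and-cut method of [7]. Submodularity has been obtained by replacing the objective [8] or the classifier model [9]. To our knowledge, no earlier work classifies kernels by the complexity or approximability of (2).

We use several known ideas. Partial minimization preserves submodularity [10]. This yields polynomial algorithms for quadratic problems with M-matrices and indicator variables [11, 12], the closest predecessors of our exact algorithm. Encoding Max-Cut with one non-submodular term is standard [5]. Eisenbaum and Kaspi [13] relate covariances with M-matrix inverses to Green functions. Lemma 3 is a translation-invariant version of that principle, included with a direct proof.

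The exponent $3/2$ is the known threshold for boundedness of $f\mapsto|f|$ on Sobolev spaces [14, 15], and our multilevel norm estimate is of the classical kind in [16]. Prop. 4 doubles variables as in roof duality [17]. It is a submodular analogue of the hardness of quadratic programming with one negative eigenvalue [18].

## 2. Inference by Submodular Minimization

Throughout, $\lesssim$ and $\asymp$ hide constants that are independent of the instance, and $\|\cdot\|_\sigma$ is the norm of the Sobolev space $H^\sigma(\mathbb R^d)$.

### 2.1. Elimination of the classifier

Define the training cost

$$R(y)=\min_{f\in\mathcal H}\sum_i\phi(y_if(x_i))+\nu\|f\|_{\mathcal H}^2 .$$

Problem (2) is the minimization of $R+E$. Note that $R(-y)=R(y)$ and $R(y)\le n\phi(0)\le n$. With $K$ the Gram matrix, convex duality gives

$$R(y)=\max_{\lambda\in[0,1]^n}\ \sum_i\vartheta(\lambda_i)-\frac1{4\nu}\sum_{i,j}\lambda_i\lambda_jy_iy_jK_{ij},\tag{3}$$

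where $\vartheta$ is the identity for the hinge loss and the binary entropy for the logistic loss. Changing each entry of $K$ by at most $\eta$ therefore changes $R$ by at most $\eta n^2/(4\nu)$.

**Partial minimization.** If $F(y,u)$ is jointly submodular on a lattice, then $\min_uF(y,u)$ is submodular: take the join and meet of two minimizers. A term $L(y_i,t)$ is jointly submodular whenever $L(+1,t)-L(-1,t)$ is nonincreasing in $t$. This applies to $\phi(y_it)$, so the only possible obstruction in (2) is the norm.

### 2.2. A surrogate for rough kernels

Suppose that $\mathcal H=H^\sigma$ with equivalent norms and $d/2<\sigma<3/2$. We treat the positive and negative parts of the classifier separately, and charge each part only where it varies by more than a factor of two.

Let $X$ be the set of distinct features. For a *level-$j$ node* $v\in2^{-j}\mathbb Z^d$, put $B_{j,v}=v+2^{-j}[-1,1]^d$. Call $v$ *occupied* if this box meets $X$. Let $J\ge0$ be the first level at which every box contains at most one point of $X$. Then $J$ is polynomial in the input length, and each level has at most $3^dn$ occupied nodes.

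For $u:X\to[0,\infty)$, let $\overline u_{j,v}$ and $\underline u_{j,v}$ be its maximum and minimum on $X\cap B_{j,v}$. Summing over occupied nodes, define

$$D(u)=\sum_v\overline u_{0,v}^{\,2}+\sum_{j=0}^J2^{j(2\sigma-d)}\sum_v\big(\overline u_{j,v}-2\underline u_{j,v}\big)_+^2,\tag{4}$$

$$P(y)=\min_{u\ge0}\ \sum_{y_i=+1}\phi(u(x_i))+\sum_{y_i=-1}u(x_i)+D(u),\qquad G(y)=P(y)+P(-y).\tag{5}$$

We will show that $G$ is submodular and $G\asymp R$.

### 2.3. Inexact evaluation

The problem in (5) is convex and can be restricted to $0\le u\le n$, since $D(u)\ge\max u^2$ and $P\le n$. The ellipsoid method therefore evaluates $G$ to accuracy $\eta$ in time polynomial in the input length and $\log(1/\eta)$. By (3), the same holds for $R$ if the kernel is computable in polynomial time.

> **Algorithm 1.** Input: a submodular $F\in\{R,G\}$ and an accuracy $\eta$.
>
> 1. Fix a deterministic rational oracle $\tilde F$ with $|\tilde F-F|\le\eta$.
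> 2. Minimize $\tilde F(y)+2\eta\,n_+(n-n_+)+E(y)$, where $n_+=|\{i:y_i=+1\}|$.
> 3. Train the classifier on the resulting labels.

Mixed second differences of $\tilde F$ are at most $4\eta$, and those of the added term equal $-4\eta$. Step 2 is thus a submodular minimization and takes polynomial time [3]. Its output minimizes $F+E$ up to $(2+n^2/2)\eta$.

## 3. Complexity analysis

We assume the following.

- The kernel, $d$, $\phi$ and $\nu$ are fixed. The input consists of the features and $E$.
- The energy $E$ is nonnegative, rational, submodular and computable in polynomial time.
- Except in Prop. 4, the kernel is $k(x-x')$, where $k$ is real, continuous and positive definite, $k(0)>0$, and $|k(x)|=O(|x|^{-b})$ for some $b>d$.

The Fourier transform $\hat k$ is then continuous, nonnegative and integrable. Gram matrices of distinct points are invertible, and $\mathcal H$ consists of the continuous $f\in L^2$ with

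$$\|f\|_{\mathcal H}^2=(2\pi)^{-d}\int|\hat f|^2/\hat k<\infty\tag{6}$$

[19, Ch. 6 and Thm. 10.12]. All proofs are in Appendix A.

**Definition 1.** The kernel has *order* $\sigma$ if $\hat k(\xi)\asymp(1+|\xi|^2)^{-\sigma}$. This forces $\sigma>d/2$, and we take $\sigma$ rational. It is a *Lévy kernel* if $d=1$ and

$$1/\hat k(\xi)=c_0+c_1\xi^2+\int(1-\cos t\xi)\,\mu(dt)\tag{7}$$

for some $c_0>0$, $c_1\ge0$ and measure $\mu\ge0$ with $\int\min(1,t^2)\,\mu(dt)<\infty$.

Lévy kernels are Green functions of symmetric Lévy processes killed at rate $c_0$.

Our lower bounds for translation-invariant kernels need only a *Potts chain*: nonnegative unary terms plus $\sum_iw_i[y_i\ne y_{i+1}]$ with $w_i\ge0$. A *gadget* is a finite list of rational features, each assigned a constant label or a Boolean variable. Its *cost* is its training cost $R$ as a function of these variables.

**Lemma 1.** *From a list of gadgets with shared variables, one can construct in polynomial time a Potts chain instance whose optimum is within $1/4$ of the minimum total gadget cost.*

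**Lemma 2.** *If the inverse of some Gram matrix has a positive off-diagonal entry, then some two-variable gadget has a cost $r$ with $r(+,+)+r(-,-)>r(+,-)+r(-,+)$.*

**Lemma 3.** *If no inverse Gram matrix has a positive off-diagonal entry, then $k$ is a Lévy kernel.*

These lemmas give the dichotomy.

**Proposition 1.**

1. *If $k$ is a Lévy kernel, then $R$ is submodular. If $k$ is also computable in polynomial time, Alg. 1 solves (2) to additive error $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$.*
2. *For every other kernel, and in particular whenever $d\ge2$, there is $\varepsilon>0$ such that approximating (2) within a factor $1+\varepsilon$ is NP-hard, even for Potts chains.*

For approximation, we compare $D$ with the Sobolev norm in both directions. Let $d/2<\sigma<3/2$. The constants below do not depend on $X$.

**Lemma 4.** *Every nonnegative $g\in H^\sigma$ satisfies $D(g|_X)\lesssim\|g\|_\sigma^2$.*

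**Lemma 5.** *For every $u:X\to[0,\infty)$ there is $g\in H^\sigma$ with $u\le g\le4u$ on $X$ and $\|g\|_\sigma^2\lesssim D(u)$.*

**Proposition 2.** *If $k$ has order $\sigma<3/2$, then $G$ is submodular, $G\asymp R$, and Alg. 1 approximates (2) within a constant factor in polynomial time.*

The obstruction beyond this range consists of three parallel layers $Z-e$, $Z$, $Z+e$ of features. For $s\in\{\pm1\}^3$, let $N(s)$ be the least $\|f\|_{\mathcal H}^2$ such that $s_jf\ge1$ on the $j$th layer for $j=1,2,3$. Call the two patterns $\pm(+,-,+)$ *alternating*. We also use the condition

$$\hat k(\xi)\lesssim(1+|\xi|^2)^{-\sigma}\quad\text{for some }\sigma>\max\{3/2,\,d/2\},\tag{8}$$

which holds for the Gaussian kernel and for every kernel of order above $3/2$.

**Lemma 6.** *Suppose that $d\ge3$, or $k$ has order $3/2$, or (8) holds. For every $\Gamma\ge1$ there are disjoint finite rational layers and $B\ge1$ such that $N(s)\ge\Gamma B$ for alternating $s$ and $N(s)\le B$ for all other $s$. Under (8), both $B$ and the construction time are polynomial in $\Gamma$.*

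**Proposition 3.** *Even for Potts chains, it is NP-hard to approximate (2)*

1. *within any constant factor, if $d\ge3$ or $k$ has order $3/2$;*
2. *within a factor $n^c$ for some $c>0$, if (8) holds.*

The linear kernel, used for the segmentation experiments of [1], needs a separate argument.

**Proposition 4.** *For the kernel $xx'$ on $\mathbb R$ and pairwise Potts energies with nonnegative weights, finding an optimal labeling in (2) is NP-hard.*

**Discussion of the assumptions.** Prop. 1 covers every kernel satisfying our assumptions, as does Prop. 3 when $d\ge3$. For $d\le2$, approximability remains open for non-Lévy kernels that have no order and violate (8). Lemma 1 uses weights of size $O(n)$, but spreads the features over a region of polynomial diameter. Prop. 4 uses numbers with polynomially many bits and does not establish strong NP-hardness. The constant in Prop. 2 is not optimized.

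## 4. Examples

The Matérn kernel has $\hat k=(1+|\xi|^2)^{-\sigma}$. For $0<a<2$, the transform of $e^{-|x|^a}$ is a multiple of an isotropic stable density, so this kernel has order $(d+a)/2$ [20].

For a Bernstein function $h$ with $h(0)>0$, the function $h(\xi^2)$ has the form (7) [21]. Matérn kernels with $\sigma\le1$ are therefore Lévy kernels.

For $d=1$ and $a\le1$, complete monotonicity gives $e^{-|x|^a}=\int e^{-t|x|}\,m(dt)$ for a probability measure $m$ on $(0,\infty)$. Hence $\hat k(\xi)=S(\xi^2)$ with the Stieltjes function $S(z)=\int\frac{2t}{t^2+z}\,m(dt)$. Its reciprocal is a Bernstein function [22, Thm. 7.3], so these are Lévy kernels too.

Conversely, the right side of (7) is $O(1+\xi^2)$, which excludes orders above one. Assuming P ≠ NP, we obtain the following table.

| Kernel on $\mathbb R^d$ | Polynomial time | Constant factor, APX-hard | No constant factor | No factor $n^c$ |
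|---|---|---|---|---|
| Matérn | $\sigma\le1$ | $1<\sigma<3/2$ | $\sigma\ge3/2$ | $\sigma>3/2$ |
| $\exp(-\lvert x\rvert^a)$, $a<2$ | $d+a\le2$ | $2<d+a<3$ | $d+a\ge3$ | $d+a>3$ |
| Gaussian | never | never | all $d$ | all $d$ |

For instance, the Laplace kernel ($a=1$) allows global optimization on the line and no constant-factor approximation in the plane.

## 5. Conclusion

We determined which decaying translation-invariant kernels preserve the tractability of a binary submodular MRF when the classifier is optimized with it. Global optimization requires a Lévy kernel, and constant-factor approximation extends up to, but not including, Sobolev order $3/2$. Both kernels used in [1] are hard already for scalar features. Unless P = NP, no efficient initialization or penalty schedule can therefore make discrete-continuous ADMM a polynomial-time global solver for them, even when every MRF subproblem is a graph cut.

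## Appendix A. Theoretical Results

We use the following published results.

- **(F1)** For $0<\sigma<3/2$ and real $f\in H^\sigma(\mathbb R^d)$, one has $\|f_+\|_\sigma\lesssim\|f\|_\sigma$ [14].
- **(F2)** The real continuous negative definite functions on $\mathbb R$ are exactly the right sides of (7) with $c_0\ge0$. Pointwise limits preserve negative definiteness [21].
- **(F3)** There are constants $c'<c$ for which it is NP-hard to distinguish $m$-edge graphs with maximum cut at least $cm$ from those with maximum cut at most $c'm$ [23].
- **(F4)** There is $\varepsilon_0>0$ for which, given $m$ triples of Boolean variables, it is NP-hard to distinguish two cases: some assignment makes no triple constant, or every assignment makes at least $\varepsilon_0m$ triples constant [24].

### A.1. Proof of Lemma 1

Let $n$ be the total number of vertices. Translate the gadgets apart until all kernel entries between different gadgets are at most $\nu/n^2$ in absolute value. Polynomial gaps suffice, by the decay assumption. Formula (3) is additive for block diagonal $K$, so $R$ is within $1/4$ of the sum of the gadgets' training costs.

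List the vertices of each variable consecutively and join consecutive ones by Potts edges of weight $n+1$. Penalize the violation of a constant label by $n+1$. Since $0\le R\le n$, an optimal labeling pays none of these penalties. ∎

### A.2. Proof of Lemma 2

Let $Q=K^{-1}$ for distinct points $x_1,\dots,x_p$, with $Q_{12}>0$. By continuity, we may take the points rational. Put one variable vertex at each of $x_1,x_2$. At each remaining point, put $2M$ positive and $M$ negative vertices.

The function $\pi(t)=2\phi(t)+\phi(-t)$ has a unique minimizer $t_0$, namely $1$ for the hinge loss and $\log2$ for the logistic loss. Up to a constant independent of $y_1,y_2$, the gadget cost is

$$\min_{\beta\in\mathbb R^p}\ F_{y_1y_2}(\beta)+M\sum_{j\ge3}\big(\pi(\beta_j)-\pi(t_0)\big),\qquad F_{y_1y_2}(\beta)=\phi(y_1\beta_1)+\phi(y_2\beta_2)+\nu\beta^\top Q\beta .$$

The minimizers are bounded uniformly in $M$. As $M\to\infty$, this value therefore tends to $r_\infty(y_1,y_2)$, the minimum of $F_{y_1y_2}$ subject to $\beta_j=t_0$ for $j\ge3$. It suffices to prove the strict inequality for $r_\infty$. Let $\alpha$ and $\beta$ be the constrained minimizers of $F_{++}$ and $F_{--}$.

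*Case 1: $\alpha_1=\beta_1$.* Then $F_{-+}(\alpha)+F_{+-}(\beta)=F_{++}(\alpha)+F_{--}(\beta)$. The strict inequality follows unless $\alpha$ also minimizes $F_{-+}$. In that event, optimality in the first coordinate gives a common subgradient of $\phi(t)$ and $\phi(-t)$ at $\alpha_1$. By monotonicity it is zero, so both $\alpha_1$ and $-\alpha_1$ minimize $\phi$, which is impossible. The case $\alpha_2=\beta_2$ is symmetric.

*Case 2: both coordinates differ.* Test $F_{+-}$ at $(\alpha_1\vee\beta_1,\alpha_2\wedge\beta_2)$ and $F_{-+}$ at $(\alpha_1\wedge\beta_1,\alpha_2\vee\beta_2)$. Compare the sum with $F_{++}(\alpha)+F_{--}(\beta)$.

Since $\phi(t)-\phi(-t)$ is strictly decreasing, the total loss in coordinate $i$ does not increase, and it decreases strictly if $\alpha_i<\beta_i$. Among the quadratic terms, only the one containing $Q_{12}$ can change. By rearrangement it does not increase, and it decreases strictly if $\alpha_1>\beta_1$ and $\alpha_2>\beta_2$. At least one strict decrease occurs. ∎

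### A.3. Proof of Lemma 3

Let $\gamma>0$. For each Gram matrix, $I+\gamma K^{-1}$ is positive definite with nonpositive off-diagonal entries. Its inverse $K(K+\gamma)^{-1}$ is therefore entrywise nonnegative.

Let $T$ be convolution with $k$ on $L^2(\mathbb R^d)$. Partition $[-m,m]^d$ into equal cubes $C_i$ with centers $z_i$, and set

$$T_mg=\sum_{i,j}1_{C_i}\,k(z_i-z_j)\int_{C_j}g .$$

Choose the mesh so fine that $T_m$ is within $1/m$, in operator norm, of the compression of $T$ to $[-m,m]^d$. Then $T_m\to T$ strongly. These operators are positive semidefinite, so the resolvent identity gives $T_m(T_m+\gamma)^{-1}\to T(T+\gamma)^{-1}$ strongly.

The operator $T_m$ acts as a positive multiple of a Gram matrix on step functions and vanishes on their orthogonal complement. Thus $T_m(T_m+\gamma)^{-1}$ preserves nonnegativity, and so does the limit.

The limit is convolution with a continuous function $r_\gamma$ satisfying $\hat r_\gamma=\hat k/(\hat k+\gamma)$. Hence $r_\gamma\ge0$, and $r_\gamma$ is integrable because its transform is bounded. It follows that

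$$\frac1{\hat k(\xi)+\gamma}=\frac1{\hat k(0)+\gamma}+\frac1\gamma\int(1-\cos\xi\cdot x)\,r_\gamma(x)\,dx.\tag{9}$$

In particular, $\hat k(0)=\max\hat k>0$.

For integers $l\ge1$ we have $1-\cos lt\le l^2(1-\cos t)$. Applying this in (9) and letting $\gamma\to0$ gives $\hat k(l\xi)\ge\hat k(\xi)/l^2$. As $\hat k$ is bounded below near zero, $\hat k(\xi)\gtrsim(1+|\xi|^2)^{-1}$. Integrability forces $d=1$. Finally, (9) and (F2) show that the continuous function $1/\hat k$ has the form (7). ∎

### A.4. Proof of Proposition 1

For a Lévy kernel, (6) and Plancherel's theorem give

$$\|f\|_{\mathcal H}^2=c_0\int f^2+c_1\int(f')^2+\frac12\iint(f(x+t)-f(x))^2\,dx\,\mu(dt),$$

where the middle term is omitted if $c_1=0$. Replacing a pair $f,g$ by $f\vee g,f\wedge g$ preserves the pair's total for each of the first two terms. It does not increase the total for the third, since $(s-s')^2$ is submodular. So $\mathcal H$ is a lattice with submodular squared norm, and Sec. 2.1 and Sec. 2.3 prove part 1.

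For any other kernel, Lemmas 3 and 2 provide a gadget with cost $r$. Negating its constant labels gives a gadget with cost $r(-s,-t)$. The two together cost

$$S_==r(+,+)+r(-,-)\ \text{ if }s=t,\qquad S_{\ne}=r(+,-)+r(-,+)<S_=\ \text{ if }s\ne t .$$

Use this pair for every edge of an $m$-edge graph. Lemma 1 yields an instance with

$$\big|\mathrm{OPT}-mS_=+(S_=-S_{\ne})\,\mathrm{maxcut}\big|\le1/4 .$$

Since $\mathrm{OPT}=O(m)$, (F3) gives a constant multiplicative gap. ∎

### A.5. Proof of Lemma 4

For a continuous function $w$, put

$$\omega_{j,v}(w)=\sup_{x,x'\in B_{j,v}}|w(x)-2w(x')+w(2x'-x)|,\qquad\Omega_j(w)^2=\sum_v\omega_{j,v}(w)^2 .$$

Since $g(2x'-x)\ge0$, the restriction $u=g|_X$ satisfies $(\overline u_{j,v}-2\underline u_{j,v})_+\le\omega_{j,v}(g)$.

If $w\in L^2$ has spectrum in $|\xi|\le2^p$, then

$$\sum_C\sup_C|w|^2\lesssim2^{pd}\|w\|_{L^2}^2,\tag{10}$$

where $C$ runs over the dyadic cubes of side $2^{-p}$. To see this, rescale to $p=0$, apply the Sobolev embedding on each cube, sum, and use Plancherel's theorem.

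Write $g=\sum_{l\ge0}g_l$ by restricting $\hat g$ to the unit ball and to the annuli $2^{l-1}<|\xi|\le2^l$. The series converges uniformly, and $b_l=2^{l\sigma}\|g_l\|_{L^2}$ satisfies $\sum b_l^2\asymp\|g\|_\sigma^2$.

The points $2x'-x$ lie in the tripled boxes, which have bounded overlap. For $l>j$, (10) therefore gives $\Omega_j(g_l)\lesssim2^{ld/2}\|g_l\|_{L^2}$. For $l\le j$, Taylor's formula and (10), applied to second derivatives with $p=j$, give $\Omega_j(g_l)\lesssim2^{2(l-j)+jd/2}\|g_l\|_{L^2}$. Hence

$$2^{j(\sigma-d/2)}\Omega_j(g)\lesssim\sum_{l\le j}2^{-(2-\sigma)(j-l)}b_l+\sum_{l>j}2^{-(\sigma-d/2)(l-j)}b_l .$$

Young's convolution inequality bounds the second part of (4) by a constant times $\sum b_l^2$. By (10), the square root of the first part is $\lesssim\sum_l2^{-(\sigma-d/2)l}b_l\lesssim\|g\|_\sigma$. ∎

### A.6. Proof of Lemma 5

*Construction.* We define continuous functions $g_j$, multilinear on each dyadic cube of side $2^{-j}$, by their nodal values. Let $g_0(v)=\overline u_{0,v}$ at occupied nodes and $g_0(v)=0$ at the others. For $j\ge1$, *reset* $g_j(v)=\overline u_{j,v}$ if $v$ is occupied and $g_{j-1}(v)>4\underline u_{j,v}$. Otherwise keep $g_j(v)=g_{j-1}(v)$.

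At every occupied node,

$$\text{(i) }\ g_j(v)\ge\overline u_{j,v},\qquad\text{(ii) }\ g_j(v)\le4\underline u_{j,v}\ \text{ or }\ g_j(v)=\overline u_{j,v}.$$

Property (ii) holds by construction. For (i), let $j\ge1$ and $x\in X\cap B_{j,v}$. The points $x$ and $v$ lie in a common closed cube of level $j-1$. By induction, $g_{j-1}\ge u(x)$ at all its corners, and hence at $v$. Thus $g_{j-1}(v)\ge\overline u_{j,v}$, which implies (i).

At level $J$, the corners of a cube containing $x\in X$ have $\overline u=\underline u=u(x)$. So $g=g_J$ satisfies $u\le g\le4u$ on $X$.

*Coefficients.* Put $e_j=g_j-g_{j-1}$ with $g_{-1}=0$, and $t_j^2=2^{j(2\sigma-d)}\sum_ve_j(v)^2$.

Suppose that $v$ is reset at level $j$, and let $x$ attain $\underline u_{j,v}$. Some corner $w$ of the common cube above satisfies

$$g_{j-1}(w)\ge g_{j-1}(v)>4u(x)\ge4\underline u_{j-1,w}.$$

By (ii), $g_{j-1}(w)=\overline u_{j-1,w}$, and therefore

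$$|e_j(v)|\le\overline u_{j-1,w}\le2\big(\overline u_{j-1,w}-2\underline u_{j-1,w}\big).$$

Each $w$ serves at most $5^d$ nodes $v$. Consequently $\sum_jt_j^2\lesssim D(u)$.

*Norm.* We have $e_j=\sum_ve_j(v)\,\psi(2^j(\cdot-v))$, where $\psi$ is the tensor-product hat function. Since $|\hat\psi(\xi)|^2\lesssim\prod_i(1+\xi_i^2)^{-2}$, the $2\pi\mathbb Z^d$-periodization of $(1+|\xi|^2)^\tau|\hat\psi|^2$ is bounded for $0\le\tau<3/2$. Plancherel's theorem and scaling give $\|e_j\|_\tau\lesssim2^{j(\tau-\sigma)}t_j$.

Fix $\varepsilon>0$ with $0<\sigma-\varepsilon$ and $\sigma+\varepsilon<3/2$. For $i\le j$,

$$|\langle e_i,e_j\rangle_\sigma|\le\|e_i\|_{\sigma+\varepsilon}\|e_j\|_{\sigma-\varepsilon}\lesssim2^{-\varepsilon(j-i)}t_it_j .$$

Summation gives $\|g\|_\sigma^2\lesssim\sum_jt_j^2\lesssim D(u)$. ∎

### A.7. Proof of Proposition 2

*Submodularity.* The function $h(s,t)=(s-2t)_+^2$ is submodular, nondecreasing in $s$ and nonincreasing in $t$. Fix a box and two functions $u,u'$. The join $u\vee u'$ has maximum $\overline u\vee\overline{u'}$ and minimum at least $\underline u\vee\underline{u'}$. The meet has maximum at most $\overline u\wedge\overline{u'}$ and minimum $\underline u\wedge\underline{u'}$. Thus $h(\overline u,\underline u)$ and $\overline u^2$ are submodular in $u\ge0$, and so is $D$.

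The loss terms in (5) are jointly submodular because $\phi(t)-t$ decreases. Hence $P(y)$, $P(-y)$ and $G$ are submodular.

*The bound $G\lesssim R$.* Let $f$ attain $R(y)$ and test (5) with $u=f_+|_X$. We have $\phi(f_+)\le\phi(f)$ and $f_+\le\phi(-f)$. Lemma 4 and (F1) give $D(u)\lesssim\|f\|_{\mathcal H}^2$. So $P(y)\lesssim R(y)$, and likewise $P(-y)\lesssim R(-y)=R(y)$.

*The bound $R\lesssim G$.* Let $u,u'$ attain $P(y),P(-y)$, and let $g,g'$ be given by Lemma 5. Put $f=g-g'$, so that $\|f\|_{\mathcal H}^2\lesssim D(u)+D(u')$. The loss is nonincreasing and $1$-Lipschitz. At a positive vertex it is therefore at most $\phi(u)+4u'$, and at a negative vertex at most $\phi(u')+4u$. Summing proves the bound.

Since $E\ge0$, a minimizer of $G+E$ minimizes $R+E$ up to a constant factor. With $\eta=n^{-2}$, the additive error of Alg. 1 is absorbed because $R\ge\min_t\big(\phi(t)+\nu t^2/k(0)\big)>0$. ∎

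### A.8. Proof of Lemma 6

Choose a real function $\zeta$ with $\zeta(0)=2$ whose Fourier transform is smooth and compactly supported in $\{\hat k>0\}$. By (6), $\zeta$ and its products with linear functions belong to $\mathcal H$. Fix a rational $r>0$ such that $\zeta\ge1$ on the ball of radius $2r$.

For a unit vector $\theta$, let $U$ be the closed disc of radius $r$ in $\theta^\perp$. We take $Z\subset U$ and $e=\delta\theta$ with $0<\delta\le r$.

*Non-alternating patterns.* The six functions $\pm\zeta$ and $\pm(2\,\theta\cdot x/\delta\pm1)\zeta$ realize these patterns. We may therefore take $B=O(\delta^{-2})$.

*Alternating patterns.* Let $w$ be a fixed smooth radial probability density on $\theta^\perp$ supported in $U$, or the point mass if $d=1$. The functional

$$\Lambda f=\int_U\big(f(x-e)-2f(x)+f(x+e)\big)\,w(x)\,dx$$

has squared norm on $\mathcal H$ equal to

$$\|\Lambda\|^2=(2\pi)^{-d}\int\big(2-2\cos(\delta\,\theta\cdot\xi)\big)^2\,|\hat w(\xi_\perp)|^2\,\hat k(\xi)\,d\xi,\tag{11}$$

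where $\xi_\perp$ is the projection of $\xi$ onto $\theta^\perp$.

Let $\Delta\ge\|\Lambda\|^2$ be positive. Choose $Z$ so that every $x\in U$ has a $z\in Z$ with $k(0)-k(x-z)\le\Delta$. Then $|f(x)-f(z)|\le\sqrt{2\Delta}\,\|f\|_{\mathcal H}$, and the same holds after translation by $\pm e$. If $f$ realizes $(+,-,+)$, it follows that

$$\sqrt\Delta\,\|f\|_{\mathcal H}\ge\Lambda f\ge4-4\sqrt{2\Delta}\,\|f\|_{\mathcal H}.$$

So $N(s)\ge1/(3\Delta)$ for both alternating patterns. It remains to make $B\Delta$ small.

*Case $d\ge3$.* Since $|\hat w(\eta)|^2\lesssim(1+|\eta|)^{-d}$,

$$\int_{S^{d-1}}|\hat w(\xi_\perp)|^2\,d\theta\lesssim\int_0^{\pi/2}(1+|\xi|t)^{-d}\,t^{d-2}\,dt\lesssim\min(1,|\xi|^{1-d}).$$

The right side times $|\xi|^2$ is bounded, and $\hat k$ is integrable. By Tonelli's theorem, some $\theta$ satisfies

$$\int(\theta\cdot\xi)^2\,|\hat w(\xi_\perp)|^2\,\hat k(\xi)\,d\xi<\infty .$$

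As $(2-2\cos t)^2\le\min(4t^2,t^4)$, dominated convergence in (11) permits $\Delta=o(\delta^2)$. Hence $B\Delta\to0$. Gram matrices are invertible, so $N$ depends continuously on the layers, and a small perturbation makes $Z$ and $e$ rational.

*Case (8).* Let $\theta$ be the first coordinate vector and put $\tau=\min(\sigma,2)$. Then (11) gives

$$\|\Lambda\|^2\lesssim\int_{\mathbb R}\min\big(1,(\delta t)^4\big)\,|t|^{-2\tau}\,dt\lesssim\delta^{2\tau-1}.\tag{12}$$

Taking $\Delta\asymp\delta^{2\tau-1}$ yields $B\Delta\lesssim\delta^{2\tau-3}$, so $1/\delta$ need only be polynomial in $\Gamma$. Condition (8) also gives $k(0)-k(x)\lesssim|x|^{\min(1,\sigma-d/2)}$. A rational grid of polynomial size therefore serves as $Z$.

*Case of order $3/2$.* With the same $\theta$, (12) gives $\Delta=O(\delta^2)$, and we improve $B$. For $L\ge2$, let

$$\chi_L(t)=\frac1{\log L}\int_1^L\frac{\sin st}{s^2}\,ds .$$

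This function is smooth and odd, with $\chi_L'(0)=1$ and

$$\|\chi_L\|_{H^{3/2}(\mathbb R)}^2\asymp(\log L)^{-2}\int_1^L\frac{ds}{s}=\frac1{\log L}.$$

For $\delta$ small in terms of $L$, we have $\chi_L(t)\ge t/2$ on $[0,3\delta/2]$. Writing $x=(t,x')$, the functions

$$\pm\frac4\delta\,\chi_L(t\pm\delta/2)\,\zeta(0,x')$$

then realize the four nonconstant non-alternating patterns. Since $1+|\xi|^2\le(1+\xi_1^2)(1+|\xi'|^2)$, their squared norms are $O(\delta^{-2}/\log L)$. The constant patterns cost $O(1)$. For small $\delta$ we obtain $B\Delta=O(1/\log L)$, and $L$ is arbitrary. ∎

### A.9. Proof of Proposition 3

Take the layers of Lemma 6 and put $T=\lceil\max(3|Z|,\nu\Gamma B)\rceil$. There are $A\ge1/2$ and an integer $M$, polynomial in $T$, with

$$M\phi(2A)\le1/T,\qquad M\phi(A)\ge TA^2 .$$

For the hinge loss, take $A=1/2$ and $M=T$. For the logistic loss, take $A=4\log(4T)$ and $M=(4T)^8/T$, and use $e^{-t}/2\le\phi(t)\le e^{-t}$ for $t\ge0$.

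Form a gadget with $M$ vertices at every point and one label per layer. For a non-alternating pattern, scale the function attaining $N(s)$ by $2A$. The cost is then at most

$$1+4\nu A^2B\le4(1+\nu)A^2B .$$

For an alternating pattern, any classifier either has margin below $A$ at some point or has squared norm at least $A^2\Gamma B$. In both cases the cost is at least $\nu\Gamma A^2B$.

Now take an instance of (F4). For each triple $(u,v,w)$, introduce a new variable $v'$ and three gadgets with layer labels

$$(v,+,v'),\qquad(v,-,v'),\qquad(u,v',w).$$

The first two are both non-alternating exactly when $v'=-v$. Given this, the third is non-alternating exactly when $(u,v,w)$ is not constant. By Lemma 1, the two cases of (F4) lead to

$$\mathrm{OPT}\le13(1+\nu)\,mA^2B\qquad\text{and}\qquad\mathrm{OPT}\ge(\varepsilon_0\nu\Gamma-1)\,mA^2B,$$

respectively. A sufficiently large constant $\Gamma$ proves part 1.

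Under (8), take $\Gamma=m$. The reduction remains polynomial, so $n\le m^C$ for a constant $C$, while the gap is $\Omega(m)$. This proves part 2. ∎

### A.10. Proof of Proposition 4

Here $f(x)=wx$ and $\|f\|_{\mathcal H}=|w|$. Put $\kappa=-\phi'(0)\in\{1,\tfrac12\}$. Both losses satisfy $0\le\phi(t)-\phi(0)+\kappa t\le t^2$. Let $x\in\mathbb R^n$ be the vector of features. Using the lower bound for every $w$ and the upper bound at $w=\kappa\,(x\cdot y)/(2\nu)$, we get

$$0\le R(y)-n\phi(0)+\frac{\kappa^2}{4\nu}(x\cdot y)^2\le\frac{\kappa^2n|x|^4}{4\nu^2}.\tag{13}$$

Take a graph on $\{1,\dots,N\}$ with $m\ge1$ arbitrarily oriented edges. Put $b_j=4^j$, $y=(p,q)\in\{\pm1\}^{2N}$, $x=\varepsilon(b,-b)$ and $s=\kappa^2\varepsilon^2/(4\nu)$. A rational $\varepsilon>0$ with polynomially many bits makes the right side of (13) at most $s/(3m)$. Define the Potts energy

$$E(p,q)=s\Big(4\sum_{j\ne l}b_jb_l(1-p_jq_l)+U(p,q)\Big),\qquad U(p,q)=\frac1m\sum_{(j,l)\text{ edge}}[p_j\ne q_l].$$

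With $z=(p+q)/2\in\{0,\pm1\}^N$, we have $p_jq_j=2z_j^2-1$, and hence

$$4\sum_{j\ne l}b_jb_l(1-p_jq_l)-(b\cdot p-b\cdot q)^2=\text{const}+8\sum_jb_j^2z_j^2-4(b\cdot z)^2 .$$

Suppose that $z\ne0$, and let $t$ be the largest index with $z_t\ne0$. Then $|b\cdot z|\le4b_t/3$, so the last two terms sum to at least $8b_t^2/9>2$.

Since $0\le U\le1$, every optimal labeling has $z=0$, that is, $q=-p$. For such labelings, $U$ is the fraction of edges not cut by $p$. The error in (13) is smaller than $s/m$, so $p$ is a maximum cut. ∎
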